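\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{note}{Note}

\newcommand{\code}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\F}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\pt}{\mathbf p}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Alb}{Alb}

\begin{document}
\title{A Family of Good Low-Rate Codes with Almost Linear Stopping Redundancy Far Beyond the Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell$-th stopping redundancy of a linear code is the least number of parity checks with which the iterative decoder corrects every correctable pattern of at most $\ell$ erasures. The general upper bounds on it are exponential when $\ell$ is proportional to the length $n$. For every $\epsilon>0$, we construct an asymptotically good family of binary codes whose $\ell$-th stopping redundancy is at most $n^{1+\epsilon}$ for all $\ell\le(1-\epsilon)n$, that is, up to almost twice the minimum distance. The rate is a small positive constant that depends on $\epsilon$. The checks have weight $O(\log n)$, and on every pattern of at most $(1-\epsilon)n$ erasures the decoder recovers all the bits that the received word determines. Up to $(3/4-\epsilon)n$ erasures, $O(n)$ checks of bounded weight suffice. We also show that, for codes with nearly equal nonzero weights and no zero coordinates, such bitwise optimal decoding requires at least $n-4$ checks once the number of erasures reaches $3/2$ times the largest weight.
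\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{n} the binary erasure channel (BEC), the iterative decoder repeatedly looks for a parity check with one erased position and fills in that position. It halts on a \emph{stopping set} of the parity-check matrix~\cite{di}. If this set contains the support of a nonzero codeword, the maximum-likelihood (ML) decoder fails as well. Every other stopping set can be removed by a redundant check, and one would like to know how many such checks are needed.

In~\cite{sv}, Schwartz and Vardy posed this question for stopping sets smaller than the minimum distance $d$. Their upper bound was improved in~\cite{hs}, and a hierarchy of redundancies for the sizes below $d$ was introduced in~\cite{hehn}. Larger correctable patterns were treated in~\cite{ht,wa}. For a code of redundancy $r$, the construction in~\cite{ht} handles all correctable patterns of size up to $\ell$ with $\sum_{i<\ell}\binom{r-1}{i}$ checks.

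In~\cite{ysbk}, Yakimenka, Skachek, Bocharova and Kudryashov extended the hierarchy $\rho_1,\rho_2,\dotsc$ to all $\ell\le r$, and bounded $\rho_\ell$ in terms of the numbers of \emph{coverable} stopping sets of an initial matrix. Their proofs adjoin random dual codewords, each of which covers a given set of size $i$ with probability about $i2^{-i}$. The bounds that they report for code ensembles grow exponentially with the length. More recently, Zhu~\cite{zhu} showed that a random regular low-density parity-check (LDPC) code retains a coverable stopping set of linear size after all dual codewords up to a certain logarithmic weight are adjoined.

There are two familiar reasons for $\rho_\ell$ to be small. Cycle codes of graphs have $\rho_r=r$, but at a fixed positive rate their distance is $O(\log n)$. Good LDPC codes may have no stopping sets at all up to a linear size, but that size is less than $d$, and $d<n/2$ by the Plotkin bound. We are not aware of an asymptotically good binary family for which a subexponential bound on $\rho_\ell$ was known at $\ell\ge n/2$.

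In this work, we show that almost the whole hierarchy of a good code can be almost linear. For every $\epsilon>0$, we construct codes of a small constant rate and relative distance at least $1/2-\epsilon$ with
\[
\rho_\ell\le n^{1+\epsilon}\qquad\text{for all }\ell\le(1-\epsilon)n .
\]
Since $\rho_\ell\ge r$ and $\ell\le r<n$, both the exponent and the range are best possible up to $\epsilon$. All the codewords of these codes have weight at most $n/2$. Thus, exponentially many stopping sets in the range cannot be removed, and we remove all the others.

The closest earlier work is that of Hemenway and Wootters~\cite{hw} and of Ron-Zewi, Wootters and Z\'emor~\cite{rwz}. The latter decodes expander codes from erasures beyond the designed distance in linear time. From these papers we take the idea of combining short lists of local codewords along the edges of an expander. Their algorithms guess several symbols, or carry them as unknowns and solve a linear system. The iterative decoder can do neither. We therefore turn the linear relations between nearby symbols into coordinates of the code, and adjoin checks that compare these relations around cycles of logarithmic length. Sums of symbols along an expander were used for other purposes in~\cite{abnnr,abdn}. A tensor power, whose lists are assembled from those of its lines as in~\cite{ggr}, then reduces the number of checks from polynomial to almost linear.

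Section~\ref{sec:prelim} collects definitions and auxiliary facts. The main theorem and the construction appear in Section~\ref{sec:constr}, and the stopping sets are analyzed in Section~\ref{sec:ML}. Section~\ref{sec:lower} gives a lower bound, which shows that bitwise optimal decoding of such codes is impossible without redundant rows. Open questions are listed in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Throughout, $\code$ is a binary linear $[n,k,d]$ code and $r=n-k$. A parity-check matrix of $\code$ is any matrix with kernel $\code$; its rows may be dependent. The \emph{support} of a subcode is the union of the supports of its words.

In a graph $(V,E)$, the \emph{star} $E(v)$ is the set of edges at the vertex $v$, and $E[A]$ is the set of edges with both ends in $A\subseteq V$. For a power of two $Q$, we write $\Tr$ for the trace from $\F_Q$ to $\F_2$. Subspaces and dimensions are over $\F_2$ unless another field is indicated.

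\subsection{Stopping Sets and Stopping Redundancy}
A row \emph{covers} a set of coordinates if its support meets the set in exactly one position. A nonempty set that no row of $H$ covers is a \emph{stopping set} of $H$.

\begin{define}[\cite{ysbk}]
A stopping set is \emph{coverable} if it contains the support of no nonzero codeword. For $1\le\ell\le r$, the $\ell$-th \emph{stopping redundancy} $\rho_\ell(\code)$ is the least number of rows in a parity-check matrix of $\code$ without coverable stopping sets of size at most $\ell$.
\end{define}

Our matrices will have a stronger property.

\begin{define}
A parity-check matrix is \emph{$\ell$-exact} if each of its stopping sets of size at most $\ell$ is the support of a subcode.
\end{define}

An $\ell$-exact matrix with $m$ rows shows that $\rho_\ell(\code)\le m$. It also gives optimal decoding of each bit. Indeed, given an erasure pattern $\cE$, the iterative decoder halts on the largest stopping set in $\cE$, if there is one. That set contains the support of every codeword supported in $\cE$. If $|\cE|\le\ell$, it equals the union of these supports, which is the set of bits not determined by the received word.

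\subsection{Tanner Codes with Large Local Distance}
Given a graph $(V,E)$ and $\F_Q$-linear codes $T_v\subseteq\F_Q^{E(v)}$, the Tanner code $T\subseteq\F_Q^E$ consists of the words whose restriction to each star $E(v)$ lies in $T_v$~\cite{tanner,ss}.

\begin{lemma}\label{lem:tanner}
Let $q\ge64$ be a power of two, $Q=q^2$ and $\eta=8/q$. There are arbitrarily large simple $Q$-regular graphs $(V,E)$ with Tanner codes $T$ such that:
\begin{enumerate}[label=\roman*)]
\item $2|E[A]|\le Q|A|\,(|A|/|V|+\eta)$ for every $A\subseteq V$;
\item every nonzero word of every $T_v$ has at most $\eta Q$ zeros;
\item $\dim_{\F_Q}T\ge|V|$.
\end{enumerate}
\end{lemma}

The local codes have rate below $1/2$, so iii) does not follow by counting constraints. Kopparty and Tamo~\cite{kt} obtain positive rate in this regime, with a degree and an alphabet that grow polynomially with the length. We need both to be bounded. The lemma serves only as a tool here, and we prove it in Appendices~\ref{app:surface} and~\ref{app:derivative}. Nothing about these codes is used except i)--iii).

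The next lemma records two consequences of property i). Put
\[
D\triangleq\left\lceil\frac{\log|V|}{\log(q/32)}\right\rceil+q .
\]

\begin{lemma}\label{lem:expand}
The graphs in Lemma~\ref{lem:tanner} have the following properties.
\begin{enumerate}[label=\roman*)]
\item Let $\eta\le\gamma\le1/3$, and let $\Omega\subseteq E$ be nonempty. If every star that meets $\Omega$ has at least $(1-\gamma)Q$ edges in $\Omega$, then $|\Omega|\ge(1-3\gamma)|E|$.
\item Let each vertex mark at least $7Q/8$ of its edges. Call a walk \emph{marked} if it leaves each vertex through an edge marked by that vertex. Then, from any two vertices, there are marked walks of length at most $D$ with a common endpoint.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
i) Let $A$ be the set of endpoints of the edges in $\Omega$, and let $a=|A|/|V|$. We have $(1-\gamma)Q|A|\le2|\Omega|\le Q|A|(a+\eta)$. Hence $a\ge1-2\gamma$, and $|\Omega|/|E|\ge(1-\gamma)a\ge1-3\gamma$.

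ii) Let $A_j$ be the set reached from a fixed vertex by marked walks of length at most $j$, and let $a_j=|A_j|/|V|$. All the edges marked by vertices of $A_j$ lie in $E[A_{j+1}]$, so
\[
\tfrac78\,a_j\le a_{j+1}(a_{j+1}+\eta).
\]
If $a_{j+1}\le\eta$, this gives $a_{j+1}\ge(q/32)a_j$. Therefore $a_{D-q}>\eta$. If $a_{j+1}\le1/2$, it gives $a_{j+1}\ge(7/5)a_j$. Since $(7/5)^q\eta>1$, we obtain $a_D>1/2$. Any two such sets $A_D$ intersect.
\end{IEEEproof}

\section{Codes with Small Stopping Redundancy}\label{sec:constr}
\subsection{Upper Bounds on the Hierarchy}
The following theorem is our main result. The implied constants depend only on $\epsilon$ and $t$.

\begin{thm}\label{thm:main}
Let $0<\epsilon\le1/4$, and let $t\ge1$ be an integer. There are binary linear $[n,k,d]$ codes $\code$, with $n$ arbitrarily large, such that
\[
\left(\frac{\epsilon^2}{2^{12}t}\right)^{4t+4}\le\frac kn<\epsilon,
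\]
all the nonzero weights lie between $(1/2-\epsilon)n$ and $n/2$, and $\code$ has both
\begin{enumerate}[label=\roman*)]
\item a $(1-\epsilon)n$-exact parity-check matrix $H$ with $O(n^{1+28/t})$ rows, each of weight $O(\log n)$;
\item a $(3/4-\epsilon)n$-exact parity-check matrix $H_0$ with $O(n)$ rows, each of weight $O(1)$.
\end{enumerate}
\end{thm}

Taking $t>28/\epsilon$ and discarding finitely many codes, we obtain the bound stated in the introduction.

\begin{cor}
For every $\epsilon>0$, there is an asymptotically good family of binary linear codes with $\rho_\ell(\code)\le n^{1+\epsilon}$ for all $\ell\le(1-\epsilon)n$.
\end{cor}

Table~\ref{tbl:cases} lists three cases of the theorem. The constants are very large, and the result is an asymptotic one.

\begin{table}[ht]
\centering
\caption{Special cases of Theorem~\ref{thm:main}}
\label{tbl:cases}
\renewcommand{\arraystretch}{1.3}
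\begin{tabular}{@{}lllll@{}}
\toprule
$t$ & range of $\ell$ & bound on $\rho_\ell$ & row weight & guaranteed rate\\
\midrule
$1$ & $\ell\le(3/4-\epsilon)n$ & $O(n)$ & $O(1)$ & $2^{-96}\epsilon^{16}$\\
$1$ & $\ell\le(1-\epsilon)n$ & $O(n^{29})$ & $O(\log n)$ & $2^{-96}\epsilon^{16}$\\
$\lceil29/\epsilon\rceil$ & $\ell\le(1-\epsilon)n$ & $o(n^{1+\epsilon})$ & $O(\log n)$ & $\epsilon^{O(1/\epsilon)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{note}
Consider the BEC with erasure probability $0<p<1$, and let $h$ be the binary entropy function. The ML decoder fails with probability at least $p^d\ge p^{n/2}$. More than $(1-\epsilon)n$ erasures occur with probability at most $2^{h(\epsilon)n}p^{(1-\epsilon)n}$. Hence, with the matrix $H$, the ratio of the iterative and the ML frame error rates is at most $1+(2^{h(\epsilon)}p^{1/2-\epsilon})^n$. If $\epsilon$ is small enough in terms of $p$, this tends to one exponentially fast.
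\end{note}

\subsection{Choice of the Code}
Let $L=\lceil\log_2(1/\epsilon)\rceil$, and let $q$ be the least power of two with $q\ge2^{L+10}t/\epsilon$. Take a graph and a code $T$ from Lemma~\ref{lem:tanner}, and put $\beta\triangleq2^{L+1}\eta$. Then
\begin{equation}\label{eq:param}
2^{14}\le q\le2^{12}t/\epsilon^2,\qquad t\beta\le\epsilon/64 .
\end{equation}

We call the elements of $E^t$ \emph{points}. A \emph{box} is a product $B=B_1\times\dots\times B_t$ in which each factor is a single edge, a star, or the whole of $E$. To these three kinds of factors we attach the codes $\F_Q$, $T_v$ and $T$, respectively. Let $T_B$ be their tensor product over $\F_Q$. It consists of the functions $B\to\F_Q$ that belong to the $i$-th code whenever all the arguments except the $i$-th are fixed. Restriction to a smaller box $B'$ maps $T_B$ into $T_{B'}$.

A \emph{cell} is a box all of whose factors are stars. A \emph{line} is a box in which one factor is $E$ and the others are single edges. When one factor of a box is singled out, we write it first. We say that a set of points \emph{separates} a subspace $W\subseteq T_B$ if no nonzero word of $W$ vanishes on the whole set.

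\begin{lemma}\label{lem:sep}
A nonzero word of $T_B$ vanishes on at most a fraction $3t\eta$ of $B$. If $W\subseteq T_B$ is a subspace of dimension at most $L+1$, then:
\begin{enumerate}[label=\roman*)]
\item all but a fraction $3t\beta$ of the points of $B$ individually separate $W$;
\item if $B=E(v)\times B'$, then $\{e\}\times B'$ separates $W$ for all but $\beta Q$ edges $e\in E(v)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:expand}\,i) with $\gamma=\eta$, the relative distance of $T$ is at least $1-3\eta$. Relative distances multiply under tensor products, which proves the first assertion. By Lemma~\ref{lem:tanner}\,ii), a nonzero word on $E(v)\times B'$ vanishes on at most $\eta Q$ of the sets $\{e\}\times B'$. Both i) and ii) follow by a union bound over the words of $W$.
\end{IEEEproof}

A \emph{probe} is a pair $\nu=(\pt,\alpha)\in E^t\times\F_Q$. Its value on a function $c$ defined at $\pt$ is the bit $\nu(c)=\Tr(\alpha c(\pt))$. Two points are \emph{close} if some cell contains both.

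\begin{define}
The coordinates of $\code$ are the ordered pairs $(\nu,\nu')$ of probes whose points are close. Each $c\in T_{E^t}$ gives the codeword with the bit $\nu(c)+\nu'(c)$ at the coordinate $(\nu,\nu')$.
\end{define}

Each point is close to exactly $(2Q-1)^t$ points, including itself. Thus,
\[
n=|E|^t(2Q-1)^tQ^2\le|V|^tq^{4t+4}.
\]
Consider the $Q^2$ bits that belong to an ordered pair of close points. Exactly half of them are ones, unless $c$ vanishes at both points. By Lemma~\ref{lem:sep}, a nonzero $c$ therefore gives a codeword of weight between $(1-3t\eta)n/2$ and $n/2$. In particular, the encoding is injective, and $|V|^t\le k\le|E|^t\log_2Q\le n/Q$. Together with~\eqref{eq:param}, this proves the assertions of Theorem~\ref{thm:main} about the rate and the weights.

\subsection{Choice of the Parity-Check Matrices}
A coordinate is \emph{inside} a box $B$ if both of its points lie in $B$. It is then a linear functional on $T_B$. We use two kinds of rows.
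\begin{itemize}
\item \emph{Local rows.} For each cell $B$, take the indicator vectors of all the sets of coordinates inside $B$ whose sum vanishes on $T_B$.
\item \emph{Cycle rows.} For each line, take all the sequences of probes $\nu_1,\dots,\nu_j,\nu_{j+1}=\nu_1$ on this line, with $j\le4D+1$, in which consecutive points are close. The row is the sum modulo two of the unit vectors at the coordinates $(\nu_i,\nu_{i+1})$, $1\le i\le j$.
\end{itemize}
Cycle rows are dual codewords, because the value of each $\nu_i$ is counted twice. The matrix $H_0$ consists of the local rows, and $H$ consists of the rows of both kinds.

\begin{lemma}\label{lem:count}
Both $H_0$ and $H$ are parity-check matrices of $\code$. The numbers and the weights of their rows are as stated in Theorem~\ref{thm:main}.
\end{lemma}
\begin{IEEEproof}
Take a vector in the kernel of $H_0$. Inside each cell $B$, it is the encoding of some $c_B\in T_B$. The value $c_B(\pt)$ is determined by the bits at the coordinates $((\pt,\alpha),(\pt,0))$, so it does not depend on $B$. The words $c_B$ thus form a single word of $T_{E^t}$, and the vector belongs to $\code$.

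There are $|V|^t=\Theta(n)$ cells, each with $O(1)$ coordinates inside. This gives the bounds for $H_0$. There are $t|E|^{t-1}$ lines, each with at most $2|E|Q(2Q^2)^{4D}$ cycle rows of weight at most $4D+1$. By~\eqref{eq:param}, we have $2Q^2\le(q/32)^7$, and by the definition of $D$, we have $(q/32)^D=O(|V|)$. The number of cycle rows is therefore $O(|V|^{t+28})=O(n^{1+28/t})$.
\end{IEEEproof}

\section{Achieving ML Performance}\label{sec:ML}
It remains to prove that the two matrices are exact. Throughout this section, $\cS$ is a stopping set of $H_0$ with $|\cS|\le(1-\epsilon)n$. The coordinates outside $\cS$ are called \emph{known}. We first describe $\cS$ in each cell by a small space of local codewords, and then combine these spaces into a subcode.

\subsection{Local Structure of a Stopping Set}
For a cell $B$, let $W_B$ be the subspace of $T_B$ on which all the known coordinates inside $B$ vanish. Then
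\begin{equation}\label{eq:known}
\text{a coordinate inside $B$ is known if and only if it vanishes on $W_B$.}
\end{equation}
Indeed, a coordinate that vanishes on $W_B$ is, as a functional on $T_B$, a sum of known coordinates inside $B$. If it belonged to $\cS$, a local row would cover $\cS$.

For $\pt\in B$, put $U_\pt=\{c(\pt):c\in W_B\}\subseteq\F_Q$. By~\eqref{eq:known}, the annihilator of $U_\pt$ under the trace form is the set of those $\alpha$ for which $((\pt,\alpha),(\pt,0))$ is known. Hence $U_\pt$ does not depend on the cell $B$.

\begin{lemma}\label{lem:dim}
For every point $\pt$, we have $\dim U_\pt\le L$. If $|\cS|\le(3/4-\epsilon)n$, then $\dim U_\pt\le1$.
\end{lemma}
\begin{IEEEproof}
Let $1\le j\le L$, and suppose that $\Omega=\{\pt:\dim U_\pt>j\}$ is nonempty. Let $\pt\in\Omega$, and let $\Sigma$ be a box through $\pt$ in which one factor is a star and the others are single edges. Choose a cell $B\supseteq\Sigma$ and a subspace of $W_B$ of dimension $j+1$ that is separated by $\pt$. The restriction of this subspace to $\Sigma$ still has dimension $j+1$. By Lemma~\ref{lem:sep}\,ii), at least $(1-\beta)Q$ points of $\Sigma$ separate it, and all of them lie in $\Omega$.

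By Lemma~\ref{lem:expand}\,i), every line that meets $\Omega$ has at least a fraction $1-3\beta$ of its points in $\Omega$. Applying this in the $t$ directions in turn, we get $|\Omega|\ge(1-3t\beta)|E|^t$.

Fix $\pt\in\Omega$ and a probe $\nu'$ at a point close to $\pt$. By~\eqref{eq:known}, any two values of $\alpha$ for which $((\pt,\alpha),\nu')$ is known differ by an element of the annihilator of $U_\pt$. There are therefore at most $2^{-j-1}Q$ such values. Consequently,
\[
n-|\cS|\le(2^{-j-1}+3t\beta)\,n<(2^{-j-1}+\epsilon/2)\,n .
\]
For $j=L$, this contradicts $|\cS|\le(1-\epsilon)n$. For $j=1$, it contradicts $|\cS|\le(3/4-\epsilon)n$.
\end{IEEEproof}

\begin{define}
A subspace $W\subseteq T_B$ \emph{realizes} the box $B$ if $\{c(\pt):c\in W\}=U_\pt$ for every $\pt\in B$.
\end{define}

Each cell $B$ is realized by $W_B$. The restriction of a realization to a smaller box realizes that box.

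\begin{lemma}\label{lem:unique}
A box has at most one realization, and its dimension is at most $\max_\pt\dim U_\pt$.
\end{lemma}
\begin{IEEEproof}
Let $W$ be a realization. A subspace of $W$ of dimension at most $L+1$ is separated by some point $\pt$, and so it embeds in $U_\pt$. By Lemma~\ref{lem:dim}, this proves the bound on $\dim W$. Suppose that another realization contains a word $c\notin W$. Some point $\pt$ separates the span of $W$ and $c$. Then $c(\pt)\notin U_\pt$, a contradiction.
\end{IEEEproof}

\subsection{From Local Spaces to a Subcode}
The next lemma enlarges one factor of a box from a star to $E$. Cycle rows are needed only in its second case.

\begin{lemma}\label{lem:glue}
Let $B=E\times B'$ be a box, and assume that for every $v\in V$ the box $E(v)\times B'$ has a realization $W_v$. Then $B$ has a realization in each of the following cases:
\begin{enumerate}[label=\roman*)]
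\item $\dim W_v\le1$ for all $v$;
\item $B$ is a line, and $\cS$ is a stopping set of $H$;
\item every line $E\times\{z\}$, $z\in B'$, has a realization.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For an edge $e=uv$, Lemma~\ref{lem:unique} shows that $W_u$ and $W_v$ restrict onto the same space $W_e$ on $\{e\}\times B'$.

In case i), let $c_v$ span $W_v$, where $c_v=0$ if $W_v=0$. The restrictions of $c_u$ and $c_v$ both span the binary space $W_e$, so they are equal. The words $c_v$ thus form a word of $T_B$, whose span realizes $B$.

In the other two cases, fix a vertex $o$ for which $\dim W_o$ is largest. It suffices to find surjective linear maps $\theta_v\colon W_o\to W_v$ such that
\begin{equation}\label{eq:agree}
\theta_u(c)=\theta_v(c)\ \text{ on }\{e\}\times B'\qquad\text{for all } e=uv\in E,\ c\in W_o .
\end{equation}
Indeed, for each $c$, the words $\theta_v(c)$ then form a word of $T_B$, and the space of these words realizes $B$. We proceed in three steps.

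\emph{Step 1: transport along walks.} Call an edge $e=uv$ \emph{faithful at} $u$ if the restriction $W_u\to W_e$ is bijective. In that case, each word of $W_v$ agrees on $\{e\}\times B'$ with exactly one word of $W_u$. This defines a linear surjection $W_v\to W_u$.

A \emph{route} from $v$ is a walk $v=u_0,e_1,u_1,\dots,e_j,u_j=o$, with $j\le2D$, in which every $e_i$ is faithful at $u_{i-1}$. Starting from $c_j=c\in W_o$, the above surjections give words $c_i\in W_{u_i}$ such that $c_{i-1}$ and $c_i$ agree on $\{e_i\}\times B'$. The \emph{map of the route}, $c\mapsto c_0$, is a linear surjection $W_o\to W_v$.

There is a route from every $v$. To see this, let each vertex mark the edges that are faithful at it. By Lemma~\ref{lem:sep}\,ii), there are at least $(1-\beta)Q$ of them. By Lemma~\ref{lem:expand}\,ii), there are marked walks from $v$ and from $o$ with a common endpoint. Along a marked walk, $\dim W_u$ does not decrease. It is therefore constant along the walk from $o$, and each edge of that walk is faithful at both ends. We reverse that walk and append it to the walk from $v$.

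\emph{Step 2: case ii).} Identify the line with $E$. For each $v$, fix a route from $v$, and let $\theta_v$ be its map. By~\eqref{eq:known}, a coordinate inside the star $E(u)$ is known if and only if it vanishes on $W_u$.

Let $\nu_0$ be a probe on $E(v)$, and follow the route from $v$. Since $e_i$ is faithful at $u_{i-1}$, every linear functional on $W_{u_{i-1}}$ is given by a probe at $e_i$. We can thus successively choose probes $\nu_i$ at $e_i$ such that $\nu_i=\nu_{i-1}$ on $W_{u_{i-1}}$. All the coordinates $(\nu_{i-1},\nu_i)$ and $(\nu_i,\nu_{i-1})$ are known. Moreover, $\nu_{i-1}(c_{i-1})=\nu_i(c_{i-1})=\nu_i(c_i)$. Hence the last probe $\nu_j$, which lies on $E(o)$, satisfies
\[
\nu_0(\theta_v(c))=\nu_j(c)\qquad\text{for all }c\in W_o .
\]

Now let $\nu$ be a probe at an edge $e=uv$. Apply this construction to $\nu$ along the routes from $u$ and from $v$, and denote the last probes by $\mu$ and $\mu'$. The closed sequence $\mu,\dots,\nu,\dots,\mu',\mu$ has at most $4D+1$ steps, so it defines a cycle row. All of its steps, except possibly $(\mu',\mu)$, are known coordinates. This row does not cover $\cS$, and so $(\mu',\mu)$ is known too. Therefore $\mu=\mu'$ on $W_o$, which gives $\nu(\theta_u(c))=\nu(\theta_v(c))$. As $\nu$ is an arbitrary probe at $e$, we obtain~\eqref{eq:agree}.

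\emph{Step 3: case iii).} For $z\in B'$, let $W^z$ realize $E\times\{z\}$. By Lemma~\ref{lem:unique}, the spaces $W^z$ and $W_u$ restrict onto the same space $W_{u,z}$ on $E(u)\times\{z\}$. Let $Z$ be the set of those $z$ for which $E(o)\times\{z\}$ separates $W_o$. By Lemma~\ref{lem:sep}\,i), we have $|Z|\ge(1-3t\beta)|B'|$. For $z\in Z$,
\begin{equation}\label{eq:max}
\dim W_{o,z}=\dim W_o\ge\dim W_{u,z}\qquad\text{for all }u\in V.
\end{equation}
Some point separates $W^z$, so $\dim W^z\le\max_u\dim W_{u,z}$. Hence the restriction $W^z\to W_{o,z}$ is bijective. For $c\in W_o$ and $z\in Z$, let $c^z$ be the word of $W^z$ that agrees with $c$ on $E(o)\times\{z\}$.

Call an edge $e$ \emph{$z$-faithful at} $u$ if the point $(e,z)$ separates $W_{u,z}$. Call a route $z$-faithful if each $e_i$ is $z$-faithful at $u_{i-1}$. Along such a route,
\begin{equation}\label{eq:slice}
c_i=c^z\ \text{ on }E(u_i)\times\{z\}\qquad\text{for all } i .
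\end{equation}
This holds for $i=j$ by definition. If it holds for $i$, then $c_{i-1}$ and $c^z$ agree at $(e_i,z)$. That point separates $W_{u_{i-1},z}$, so~\eqref{eq:slice} holds for $i-1$.

For any $z,z'\in Z$ and any $v$, there is a route from $v$ that is both $z$-faithful and $z'$-faithful. For this, repeat the last paragraph of Step~1, marking only the edges that are faithful, $z$-faithful and $z'$-faithful. Each vertex still marks at least $(1-3\beta)Q\ge7Q/8$ edges. By~\eqref{eq:max}, all three dimensions are largest at $o$, so the walk from $o$ can again be reversed.

Fix $v$. Since $6t\beta<1$, there is $z'\in Z$ such that $E(v)\times\{z'\}$ separates $W_v$. Define $\theta_v(c)$ as the unique word of $W_v$ that agrees with $c^{z'}$ on this set. Given $z\in Z$, take a route from $v$ that is both $z$-faithful and $z'$-faithful. By~\eqref{eq:slice} for $z'$, the map of this route is $\theta_v$, so $\theta_v$ is linear and surjective. By~\eqref{eq:slice} for $z$, the word $\theta_v(c)$ agrees with $c^z$ on $E(v)\times\{z\}$.

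Thus, for every edge $e=uv$, the words $\theta_u(c)$ and $\theta_v(c)$ agree on $\{e\}\times Z$. This is more than a fraction $3t\eta$ of $\{e\}\times B'$, and~\eqref{eq:agree} follows from Lemma~\ref{lem:sep}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The parameters of the code and of the matrices were established in Section~\ref{sec:constr}. Let $\cS$ be either a stopping set of $H$ of size at most $(1-\epsilon)n$, or a stopping set of $H_0$ of size at most $(3/4-\epsilon)n$.

We show that every box has a realization, by induction on the number of factors equal to $E$. A box without such factors lies in a cell, and so it has a realization. For the matrix $H$, case ii) of Lemma~\ref{lem:glue} then gives realizations of all the lines, and case iii) gives the induction step. For the matrix $H_0$, all realizations have dimension at most one by Lemmas~\ref{lem:dim} and~\ref{lem:unique}, and case i) gives the induction step.

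Let $W$ realize $E^t$. By Lemma~\ref{lem:unique}, it restricts onto $W_B$ on each cell $B$. By~\eqref{eq:known}, a coordinate lies in $\cS$ if and only if it does not vanish on $W$. Hence $\cS$ is the support of the subcode that encodes $W$.
\end{IEEEproof}

\section{Lower Bound on the Number of Rows}\label{sec:lower}
The rate of an LDPC code is usually guaranteed by having fewer rows than columns. The following theorem shows that this is not possible for an exact matrix with parameters like ours: at least $k-4$ rows have to be redundant.

\begin{thm}\label{thm:lower}
Let $\code$ be a binary $[n,k,d]$ code with no identically zero coordinate and with largest weight $w<7d/6$. Then every $(3w/2)$-exact parity-check matrix of $\code$ has $m\ge n-4$ rows.
\end{thm}
\begin{IEEEproof}
Let $a,b\in\code$, and let $\cS$ be the support of their span. The support of a subcode of dimension $j$ has size between $(2-2^{1-j})d$ and $(2-2^{1-j})w$. Thus $|\cS|\le3w/2$. Since $w<3d/2$ and $3w/2<7d/4$, every codeword supported in $\cS$ lies in the span of $a$ and $b$.

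For each nonzero $\gamma\in\F_2^2$, put $\cS_\gamma=\{i:(a_i,b_i)=\gamma\}$. Let $m_\gamma$ be the number of rows whose support meets $\cS$ in a nonempty subset of $\cS_\gamma$. We claim that $m_\gamma\ge|\cS_\gamma|-1$. Otherwise, the kernel of these rows on $\cS_\gamma$ has dimension at least two. Then some nonempty proper subset $\cS'\subset\cS_\gamma$ meets each of them in an even number of positions. Every other row that meets $\cS$ also meets $\cS\setminus\cS_\gamma$. It does so at least twice, because this set is the support of a codeword. Hence $\cS'\cup(\cS\setminus\cS_\gamma)$ is a stopping set. It is not the support of a subcode, since all the codewords supported in $\cS$ are constant on $\cS_\gamma$. This contradiction proves the claim.

Now choose $a$ and $b$ independently and uniformly. The expected size of $\cS$ is $3n/4$, so the expectation of $\sum_\gamma m_\gamma$ is at least $3n/4-3$. A row contributes to this sum precisely when the restrictions of $a$ and $b$ to its support span a space of dimension one. If the restriction of $\code$ to that support has dimension $j$, this happens with probability $3(2^j-1)/4^j\le3/4$. Therefore $3m/4\ge3n/4-3$.
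\end{IEEEproof}

\begin{note}
For $\epsilon<1/14$, Theorem~\ref{thm:lower} applies to the codes of Theorem~\ref{thm:main} once their identically zero coordinates are deleted. This deletion preserves the weights and the exactness of $H$. The theorem concerns exact matrices, and we do not claim it as a bound on $\rho_\ell$.
\end{note}

\section{Conclusions}\label{sec:concl}
We have constructed good binary codes of low rate whose stopping redundancy hierarchy stays below $n^{1+\epsilon}$ up to $\ell=(1-\epsilon)n$, and is linear up to $\ell=(3/4-\epsilon)n$. Exponential growth of the hierarchy beyond the minimum distance is therefore not forced by positive rate and linear distance. The construction does not reach the last term $\rho_r$, since its rate is smaller than $\epsilon$. We leave open whether a good family can have $\rho_\ell=O(n)$ with $\ell/n$ a constant above $3/4$, and what the largest rate is at which $\rho_{(1-\epsilon)n}$ can be polynomial.

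\appendices
\section{}\label{app:surface}
In this appendix, we prove Lemma~\ref{lem:tanner}. The codewords will be functions on an algebraic surface, and the vertices will be rational curves on it. The surface is modelled on Drinfeld's moduli spaces of shtukas~\cite{drinfeld}. The curves are analogous to the supersingular lines on a Hilbert modular surface at an inert prime~\cite{bg}. No results of these two theories are needed.

We use the following standard facts about a smooth projective surface $Y$ over an algebraically closed field, with canonical divisor $K_Y$. For the first three, see~\cite[Sec.~V.1]{hartshorne}; for the last two, see~\cite[Chs.~4 and~5]{badescu} and~\cite[Lecture~27]{mumford}.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Riemann--Roch.} For any divisor $\Theta$, we have $h^0(\Theta)+h^0(K_Y-\Theta)\ge\chi(\cO_Y)+\Theta\cdot(\Theta-K_Y)/2$.
\item \emph{Adjunction.} For any irreducible curve $C$, we have $C^2+K_Y\cdot C\ge-2$.
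\item \emph{Hodge index theorem.} If $\Theta^2>0$, then $(\Theta\cdot\Theta')^2\ge\Theta^2\,\Theta'^2$. If also $\Theta\cdot\Theta'=0\le\Theta'^2$, then $\Theta'$ is numerically trivial.
\item A normal projective surface has a unique minimal resolution $Y$. It is an isomorphism over the smooth locus, and $K_Y\cdot C\ge0$ for each exceptional curve $C$.
\item In every characteristic, the Albanese variety satisfies $h^1(\cO_Y)-\dim\Alb Y\le h^2(\cO_Y)$. Hence $\chi(\cO_Y)\ge1-\dim\Alb Y$.
\end{enumerate}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tanner}]
\emph{Step 1: the covering.} Let $\KK$ be the algebraic closure of $\F_2$. Let $X=\PP^1\times\PP^1$ over $\KK$, with diagonal $\Delta$, and let $X^\circ=X\setminus\Delta$. A point $(x,y)\in X^\circ$ is a pair of distinct one-dimensional $\KK$-subspaces of $\KK^2$. Let $P=P(x,y)$ be the projection onto $x$ along $y$. For an odd integer $\kappa\ge3$, define
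\[
R=\KK[s]/(s^\kappa-1),\qquad \sigma\Big(\sum_ia_is^i\Big)=\sum_ia_i^qs^{-i},\qquad M=sP+(I-P).
\]
Note that $M^{-1}=s^{-1}P+(I-P)$.

Regard $\mathrm{GL}_2(R)$ as a connected algebraic group over $\KK$. Applied to the entries, $\sigma$ is the Frobenius map of an $\F_q$-structure on this group. By Lang's theorem~\cite{lang}, the map $g\mapsto\sigma(g)g^{-1}$ is a surjective finite \'etale Galois covering. Its pullback
\[
\{(x,y,g)\in X^\circ\times\mathrm{GL}_2(R):\ \sigma(g)=M(x,y)\,g\}
\]
is therefore a finite \'etale Galois covering of $X^\circ$. Let $Y^\circ$ be a connected component. Then $\pi\colon Y^\circ\to X^\circ$ is \'etale and Galois. Denote its degree by $N$.

\emph{Step 2: the graph.} We call the $2(q+1)$ curves $\{a\}\times\PP^1$ and $\PP^1\times\{a\}$, $a\in\PP^1(\F_q)$, the \emph{grid lines}. Let $V$ be the set of connected components of their individual preimages in $Y^\circ$. Let $E$ be the set of points of $Y^\circ$ above $X^\circ(\F_q)$. Each such point lies on exactly two of the components, and we regard it as an edge between them.

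Take an edge $(x_0,y_0,g_0)$. After a change of basis over $\F_q$, we may assume that $x_0=\langle(1,0)\rangle$ and $y_0=\langle(0,1)\rangle$. Then $M_0=M(x_0,y_0)=\operatorname{diag}(s,1)$. For $u\in\KK$, put
\[
g_+(u)=\begin{pmatrix}1&(1+s^{-1})u\\0&1\end{pmatrix},\qquad
g_-(u)=\begin{pmatrix}1&0\\(1+s)u&1\end{pmatrix}.
\]
With $\xi=u^q+u$, multiplication in characteristic two gives
\begin{align*}
\sigma(g_+(u))M_0\,g_+(u)^{-1}&=\begin{pmatrix}s&(s+1)\xi\\0&1\end{pmatrix}=M(x_0,\langle(\xi,1)\rangle),\\
\sigma(g_-(u))M_0\,g_-(u)^{-1}&=\begin{pmatrix}s&0\\(s+1)\xi&1\end{pmatrix}=M(\langle(1,\xi)\rangle,y_0).
\end{align*}
Thus, the two components through this edge are the affine lines $g=g_\pm(u)g_0$, with the coordinate $u$. They meet only at $u=0$, and each has degree $q$ over its grid line. The edges on each of them are given by $\xi\in\F_q$, that is, by $u\in\F_Q$. Every component contains an edge, so this describes all of them. The graph is therefore simple and $Q$-regular, and
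\begin{equation}\label{eq:V}
|V|=2(q+1)N/q .
\end{equation}
On each component $v$, fix such a coordinate $u$. Let $T_v$ be the Reed--Solomon code of the polynomials in $\F_Q[u]$ of degree at most $7q$. This gives property ii).

Taking $u=1$, we see that the fiber of $Y^\circ$ above $(x_0,y_0)$ is closed under left multiplication by $g_+(1)$ and $g_-(1)$. Their product has determinant $1$ and trace $s+s^{-1}$. Substituting a primitive $\kappa$-th root of unity for $s$ shows that its order is at least $\kappa$. Hence $N\ge\kappa$, and the graphs are arbitrarily large.

\emph{Step 3: the canonical divisor.} Let $\cL$ be the function field of $Y^\circ$, and let $\pi\colon Y\to X$ be the minimal resolution of the normalization of $X$ in $\cL$. The Galois group acts on $Y$, and $\pi^{-1}(X^\circ)=Y^\circ$. Put $\Lambda=\pi^*\Delta$, and let $F$ be the pullback of any grid line. Both divisors have nonnegative intersection with every curve, and zero intersection with the exceptional curves. Also, $\Lambda^2=2N$ and $\Lambda\cdot F=N$.

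Use affine coordinates $x,y$ on $X$, and put $\tau=x+y$. The form $\omega=\tau^{-2}dx\wedge dy$ has divisor $-2\Delta$. Since $\pi$ is \'etale over $X^\circ$, the divisor $K_Y$ of $\pi^*\omega$ is supported above $\Delta$. Let $C\subset Y$ be an irreducible curve that maps onto $\Delta$. Let $\val$ be the valuation of $\cL$ along $C$, scaled so that $\val\tau=1$.

Take local coordinates $f_1,f_2$ at a point of $C$, and write $df_1\wedge df_2=J\,dx\wedge dy$. Lemma~\ref{lem:derivative} in Appendix~\ref{app:derivative} gives $\val J\ge-8$. Hence $\pi^*\omega=\tau^{-2}J^{-1}df_1\wedge df_2$ has valuation at most $6$. It follows that $6\Lambda-K_Y$ has a nonnegative coefficient on every curve that is not exceptional. Therefore,
\begin{equation}\label{eq:K}
K_Y\cdot F\le6N,\qquad K_Y\cdot\Lambda\le12N .
\end{equation}

\emph{Step 4: expansion.} Let $C_v$ be the closure in $Y$ of the component $v$, so that $C_v\cdot\Lambda=q$. The divisor $F$ is the sum of $N/q$ curves $C_v$ and an effective exceptional divisor. The Galois group permutes these $N/q$ curves transitively. By (F4) and~\eqref{eq:K}, we get $K_Y\cdot C_v\le6q$. By (F2), we get $C_v^2\ge-6q-2$.

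For $A\subseteq V$, put $C_A=\sum_{v\in A}C_v$. Distinct curves have nonnegative intersection, and adjacent ones have intersection at least one. By (F3) and~\eqref{eq:V},
\begin{equation}\label{eq:hodge}
2|E[A]|-(6q+2)|A|\le C_A^2\le\frac{(q|A|)^2}{2N}=\frac{q(q+1)|A|^2}{|V|}.
\end{equation}
Thus $2|E[A]|\le Q|A|^2/|V|+(7q+2)|A|$, which implies property i).

\emph{Step 5: dimension.} The first inequality in~\eqref{eq:hodge} gives $C_V^2\ge(q^2-6q-2)|V|>0$. Let $\Theta$ be the pullback to $Y$ of a very ample divisor class on $\Alb Y$. Then $\Theta^2\ge0$. An abelian variety contains no rational curves, so $\Theta\cdot C_V=0$. By (F3), the class $\Theta$ is numerically trivial. The Albanese map is therefore constant, and $\Alb Y=0$. By (F5), we have $\chi(\cO_Y)\ge1$.

By~\eqref{eq:K}, we have $(K_Y-7\Lambda)\cdot\Lambda<0$, and so $h^0(K_Y-7\Lambda)=0$. Now (F1) gives
\[
h^0(7\Lambda)\ge1+(98N-84N)/2>7N\ge|V| .
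\]
Let $f$ be a nonzero function with $\operatorname{div}f+7\Lambda\ge0$. It is regular on $Y^\circ$. Since $C_v\cdot\Lambda=q$, its restriction to each component $v$ is a polynomial in $u$ of degree at most $7q$. Its values on $E$ therefore form a word of $T\otimes_{\F_Q}\KK$.

If this word were zero, then $f$ would vanish on every $C_v$, because $7q<Q$. We would have $\operatorname{div}f+7\Lambda\ge C_V$. Intersecting with $\Lambda$ would give $14N\ge q|V|=2(q+1)N$, which is false. So evaluation on $E$ is injective, and $\dim_{\F_Q}T\ge h^0(7\Lambda)\ge|V|$. This is property iii).
\end{IEEEproof}

\section{}\label{app:derivative}
This appendix supplies the estimate used in Step~3 above. It bounds the ramification along $\Delta$ independently of $\kappa$. The idea that solutions of a Frobenius equation survive a small perturbation, and that this limits ramification, goes back to Fontaine~\cite{fontaine}. We keep the notation of Appendix~\ref{app:surface}. As $\cL$ is a finite separable extension of $\KK(x,y)$, the derivations $\partial_x$ and $\partial_y$ extend uniquely to $\cL$.

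\begin{lemma}\label{lem:derivative}
For all $f\in\cL$, we have $\val(\partial_xf)\ge\val f-4$ and $\val(\partial_yf)\ge\val f-4$.
\end{lemma}
\begin{IEEEproof}
We treat $\partial_x$; the proof for $\partial_y$ is the same. For a power series in $\cL[[z]]$, or a matrix over $\cL[[z]][s]/(s^\kappa-1)$, let $\val$ denote the infimum of the valuations of all its coefficients. The series with $\val>-\infty$ form a ring $\mathcal B$. By Gauss's lemma for the discrete valuation $\val$, we have $\val(ab)=\val a+\val b$ on $\mathcal B$.

By Hensel's lemma, the substitution $x\mapsto x+\tau^4z$, $y\mapsto y$ extends to a ring homomorphism $\psi\colon\cL\to\cL[[z]]$ with
\begin{equation}\label{eq:taylor}
\psi(f)\equiv f+\tau^4(\partial_xf)\,z\pmod{z^2}.
\end{equation}
The series $1+za$ with $\val a\ge3$ form a multiplicative group. This group contains $\psi(f)/f$ when $f=\tau$, and when $f$ is a polynomial in $x,y$ not divisible by $\tau$. Consequently,
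\begin{equation}\label{eq:base}
\val(\psi(f)-f)\ge\val f+3\qquad\text{for all }f\in\KK(x,y).
\end{equation}

In the affine coordinates for which the two subspaces are $\langle(x,1)\rangle$ and $\langle(y,1)\rangle$, we have
\[
P=\frac1\tau\begin{pmatrix}x&xy\\1&y\end{pmatrix}.
\]
Put $M'=\psi(M)$. By~\eqref{eq:base}, we get $\val M\ge-1$, $\val(M'^{-1})\ge-1$ and $\val(M-M')\ge2$.

The coefficients of the entries of $g$ generate $\cL$ as an algebra over $\KK(x,y)$. Write $\psi(g)=(I+\Xi)g$, where $\Xi=\sum_{j\ge1}\Xi_jz^j$. Applying $\psi$ to the equation $\sigma(g)=Mg$, we obtain
\[
\Xi=M'^{-1}(M-M')+M'^{-1}\Big(\sum_{j\ge1}\sigma(\Xi_j)z^{qj}\Big)M .
\]
The first term has valuation at least $1$. The coefficient of $z^j$ in the second term involves only the $\Xi_i$ with $i\le j/q<j$. If these have valuation at least $1$, that coefficient has valuation at least $q-2\ge1$. By induction, $\val\Xi_j\ge1$ for all $j$. Together with~\eqref{eq:base}, this shows that $\psi(\cL)\subseteq\mathcal B$.

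Let $f\ne0$. The constant terms show that $\val\psi(f)\le\val f$ and $\val\psi(1/f)\le-\val f$. The two left-hand sides add up to zero, so $\val\psi(f)=\val f$. By~\eqref{eq:taylor}, we conclude that $\val(\tau^4\partial_xf)\ge\val f$.
\end{IEEEproof}

\end{document}
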